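# Routing Forests Match the Throughput of Loop-Free Multipath Routing in Lossy Networks with Polylogarithmic Overload

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sensor network with unreliable links, the choice of routes determines both how much data reaches the gateways and how much each node carries. We show that giving every sensor a single parent need not cost any throughput. Take any loop-free multipath routing on $N$ nodes, with arbitrary link reliabilities, in which every sensor has load at most $B$. In expected polynomial time we find a routing forest with at least the same throughput and sensor loads $O(\Delta)$, where $\Delta=B\log^6N$. A gateway of load $L$ gains at most $O(\sqrt{L\Delta}+\Delta)$. A logarithmic overload is unavoidable. If the gateway data quota $Q$ is at least $\Delta$, the service cost grows by a factor of at most $1+O(\rho\sqrt{\Delta/Q})$, where $\rho\ge1$ is the ratio of the penalty rate to the base rate.

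**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols; G.2.2 [Graph Theory]: Network Problems

**Keywords:** lossy links, load-balanced forest, confluent flow, generalized flow, randomized rounding

## 1. INTRODUCTION

Xu, Liang, Jia and Xu [1] study sensors that report over unreliable links to gateways, each of which pays a fixed fee for a data quota and a penalty beyond it. They seek a routing forest of high throughput and low service cost. They state a cost ratio of $1+\rho$, and for non-uniform links their throughput guarantee decays exponentially with the depth of the network. Xu, Liang and Xu [2] treat a version with a prescribed throughput heuristically.

If sensors may split their traffic, the trade-off between throughput, load and cost is a linear program. The underlying question is how much of this trade-off survives when the routes must form a forest.

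We answer it up to a polylogarithmic factor, for arbitrary link reliabilities. *Every loop-free routing with sensor loads at most $B$ can be replaced by a forest with no less throughput and sensor loads $O(B\log^6N)$* (Theorem 3). Any other linear objective can take the place of throughput. When the quota is large compared with $\rho^2B\log^6N$, the service cost is nearly preserved as well (Theorem 4).

For lossless links, routing forests are known as confluent flows. Chen et al. [3] round a splittable flow with $k$ sinks to a confluent one at a factor $1+\ln k$ in congestion. Polylogarithmic guarantees for capacities and path lengths appear in [5, 6], and cost-preserving rounding for unsplittable flows appears in [11]. All of these assume that links conserve flow. With losses, the one-hop case is the generalized assignment problem [7].

We know of no earlier polylogarithmic rounding theorem for forests in general lossy networks. Losses remove two facts on which the rounding of [3] rests: that a root carries the largest load in its tree, and that flow can be shifted around a cycle without changing loads.

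Our algorithm has two phases. The first thins the routing by random mean-preserving steps, in the tradition of [8, 9]. Its new ingredient is a rule that sets some splits aside permanently, but only when enough freshly collected data passes through them. The second phase lets each sensor choose a parent independently, as in [4]. The fresh data and the link losses together keep the resulting fluctuations small. To obtain exact throughput we use a Lagrangian argument of the kind found in [10, 12].

## 2. PRELIMINARIES

### 2.1 System model

The network is a simple directed graph on $N\ge2$ nodes, consisting of sensors and $K$ gateways. Gateways have no outgoing links, and every sensor can reach one. Link $e$ has reliability $p_e\in(0,1]$. The reliability $r(P)$ of a path is the product of the reliabilities of its links. Sensor $v$ generates $d_v\ge0$ units of data, and $d_g=0$ at gateways.

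A *routing* $x\ge0$ specifies the amount sent on each link. As in [1], a link delivers the fraction $p_e$ of this amount. The *load* of node $u$ is
$$L_x(u)=d_u+\sum_{e\text{ into }u}p_ex_e ,$$
and every sensor must send out exactly its load. A routing is *loop-free* if its support is acyclic.

A *forest* $F$ selects one outgoing link per sensor without creating a cycle. It determines a routing $x^F$ with loads $L_F$. Sensors of load zero can always be attached to a forest afterwards, so we ignore them.

The throughput and the service cost are
$$D(x)=\sum_gL_x(g),\qquad C(x)=KC_f+c_p\sum_g\max\{0,L_x(g)-Q\},$$
where $C_f$ is the fee for the quota $Q$ and $c_p$ is the penalty rate. We assume $\rho=c_pQ/C_f\ge1$.

### 2.2 Problem definition

Given a loop-free routing $x$ with sensor loads at most $B$, we want a forest with throughput at least $D(x)$ and loads close to those of $x$. Some overload is necessary, as is known for lossless links [3].

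**THEOREM 1.** *For every $p\in(0,1]$ and $h\ge1$ there is a network with $N=2^{h+1}$ nodes and uniform reliability $p$ that has a loop-free routing with sensor loads $1$, but in which every forest has a sensor of load at least $\frac12\sum_{j=0}^hp^j$. This is $\Omega(\log N)$ when $p\ge1-1/h$.*

PROOF. Take a complete binary tree of sensors of height $h$, directed away from its top, and link its leaves to one gateway. The top generates $1$ and every other sensor generates $1-p/2$. Even splitting gives every sensor load $1$. In a forest, the route from the top passes $h+1$ sensors, each generating at least $1/2$. The last of them has the stated load. □

## 3. ALGORITHM FOR THINNING A ROUTING

Scale so that $B=1$, and keep only the support of $x$. The network is now acyclic, and all loads in all routings are at most $\sum_vd_v\le N$. Put
$$\ell=\lceil\log_2N\rceil,\qquad\lambda=1+1/\ell,\qquad H=400(\ell+1).$$

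### 3.1 Fixed and movable traffic

We store the current routing as $y+f$, where $y\ge0$ is *movable* and $f\ge0$ is *fixed*. Define
$$A(u)=d_u+\sum_{e\text{ into }u}p_ef_e,\qquad Y(u)=\sum_{e\text{ into }u}p_ey_e,\qquad s(u)=A(u)-\sum_{e\text{ out of }u}f_e .$$
The load of $u$ is $A(u)+Y(u)$. We call $s(u)\ge0$ its *supply*. The movable outflow of a sensor is $s+Y$.

To *fix* a portion of supply along a path is to transfer the corresponding flow from $y$ to $f$. The portion, reduced by losses, becomes supply of the last node. The routing does not change. We keep track of the path that each portion has travelled.

A link is *live* if $y_e>0$ and *dead* otherwise. Dead links will stay dead. A sensor is a *fork* if it has at least two live outgoing links, and a *relay* if it has exactly one. Forks and gateways are *roots*. A live link leaving a fork is a *branch*.

A *cleanup* scans the sensors in topological order, and each relay *pushes*: it fixes all its supply on its live link. Afterwards relays have no supply.

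Each branch $e$ leads through relays to a unique root $w$. We say that $e$ *feeds* $w$, and write $r_e$ for the reliability of this path, including $e$. After a cleanup,
$$Y(w)=\sum_{e\text{ feeds }w}r_ey_e .$$
The analogous formula holds at a relay, using the branches that lead through it.

### 3.2 Bookkeeping

**Open branches.** Each branch is *open* or *closed*. A branch remains open after a cleanup only if it was open and so was every former branch on the path to its new root.

The *chain* of a fork $z$ is the maximal sequence of forks $z_0,\dots,z_k=z$ in which each feeds the next by an open branch. For a fork $w$, set
$$U(w)=\begin{cases}s(w)+r_eU(z)&\text{if an open branch }e\text{ from }z\text{ feeds }w,\\ s(w)+Y(w)&\text{otherwise.}\end{cases}$$
By induction, $U(w)$ is at least the movable outflow of $w$.

**Red data.** Let $e$ be a branch leaving $z$. The operation $\mathtt{Detach}(e,m)$ takes non-red supply from $z_k$, then from $z_{k-1}$, and so on, until the amount that would reach $z$ is $m$. It fixes this supply along the chain and through $e$.

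The data fixed on $e$ becomes *red*. It stays red as long as the path it has travelled from the tail of $e$ has reliability greater than $1/2$. Red data therefore moves only by pushes.

**Checkpoints.** Each root has a *cluster* containing it and all relays that lead to it. Clusters start as singletons and never lose members. We keep numbers $\psi(u)>0$, initially $1$, such that $\psi(v)=p_e\psi(u)$ for the live link $e=(v,u)$ of every relay.

At the end of a cleanup, the cluster of each new relay is merged with the cluster of the head of its live link, one merge at a time. In each merge $\psi$ is rescaled on the smaller cluster.

The *level* of $u$ is $\lfloor\log_\lambda\psi(u)\rfloor$. A *checkpoint* is a relay whose live link enters a gateway or a node of higher level. In a cluster of size $j$, its *cap* is $H\lambda^{\lfloor\log_2j\rfloor}<3H$.

We maintain five invariants between iterations.

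- **(I1)** A fork fed by two or more branches has $Y\le1$. A fork fed by just one branch, which is closed, has $Y\le2$.
- **(I2)** An open branch $e$ leaving $z$ feeds a fork, is the only branch feeding it, and satisfies $r_eU(z)\le4$.
- **(I3)** Every branch has $y_e\le10$.
- **(I4)** A fork with red supply is fed by no branch. Its red supply comes from one detachment and is at most $2$.
- **(I5)** At every checkpoint, $Y$ is at most the cap.

By (I1) and (I2), every fork has $Y\le4$. From any relay, live links lead within its level to a checkpoint or a fork, with reliability above $1/\lambda$. So at every relay, $Y$ is at most $\lambda$ times the cap of its cluster. In particular,
$$Y(v)\le6H\quad\text{for every sensor }v.\tag{1}$$

### 3.3 Algorithm

The following nodes are *held*:

- forks fed by at least two branches;
- forks that are fed by a single closed branch and have an open outgoing branch;
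- gateways fed by at least three branches;
- checkpoints at which $Y$ equals the cap.

The operation $\mathtt{Move}$ finds a nonzero change $\eta$ of the branch values that preserves flow conservation at every fork and preserves $Y$ at every held node. The values on the live links of relays change accordingly. Let $a$ and $b$ be maximal such that $y+a\eta$ and $y-b\eta$ are nonnegative and satisfy the inequalities of (I1), (I3) and (I5). We go to the first point with probability $b/(a+b)$, and otherwise to the second. The expected change is zero.

**Algorithm 1** $\mathtt{Thin}$

1. Set $y=x$ and $f=0$, close all branches, and clean up.
2. While a fork exists, perform the first applicable step below and then clean up.
   - **(a)** If a branch has $y_e=10$, call $\mathtt{Detach}(e,2)$.
   - **(b)** Suppose a fork $w$ has $Y(w)=2$, has no open outgoing branch, and is fed by a single closed branch $e$, with tail $z$. If $r_eU(z)\le4$, open $e$. Otherwise call $\mathtt{Detach}(e,y_e)$.
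   - **(c)** Call $\mathtt{Move}$.
3. Return $x^*=f$.

When no fork remains, the cleanup leaves $y=0$, so $x^*$ is a routing.

**LEMMA 1.** *Every detachment is feasible and has $m\ge2$, and the invariants are maintained.*

PROOF. *Feasibility.* In (a), the tail of $e$ has supply at least $10-4=6$, of which at most $2$ is red.

In (b), $m=y_e=2/r_e\ge2$. The quantity $U(z)$ is the discounted sum of the supplies on the chain and of $Y(z_0)$. By (I1) and (I4), red supply and $Y(z_0)$ together contribute at most $2$. The rest exceeds $4/r_e-2\ge y_e$, so there is enough supply. Moreover, if the amount required out of $z_i$ is at most its movable outflow, then the amount required into $z_i$ after using all of $s(z_i)$ is at most $Y(z_i)$. Hence $y$ stays nonnegative.

The invariants hold after step 1, because all sensor loads are at most $1$. Detachments and pushes never increase any $y_e$ or $Y(u)$, so (I3) persists.

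*(I1).* Suppose a fork is fed by several branches after a cleanup. Then they all lead through one node that was previously a fork fed by several branches, so $Y\le1$. If it is fed by one closed branch, that branch leads to or through a node that was previously a fork fed by a closed branch, so $Y\le2$.

*(I2).* The structural assertions follow from the rule for remaining open. For the inequality, $r_e$ never increases. So it suffices to show that $U(z)$ does not increase while $z$ has an open outgoing branch.

- In a move, the first fork of the chain of $z$ is held or is fed by no branch. So $U(z)$ is unchanged.
- An opening changes $U$ only at a fork with no open outgoing branch.
- A detachment can only lower $U$ on its chain. At a fork fed by $e$, the supply that arrives exactly replaces the lost contribution of $e$.
- Consider the remaining effects of a cleanup. A fork that is not fed by an open branch afterwards has $U$ equal to its unchanged movable outflow, which is at most its former $U$. A fork still fed by an open branch has absorbed the discounted supplies of the bypassed forks, which its former $U$ already counted. Induction along the chain completes this case.

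*(I4).* In (a), if $e$ feeds a fork then $10r_e\le4$, so the data is no longer red on arrival. In (b), exactly $2$ units arrive at $w$, which loses its only feeding branch.

The data of one detachment stays together while it is red, and its amount then exceeds $1$. Suppose a cleanup carries it from a former fork to the next fork or former fork $w'$, where it is still red. Before the pushes, this amount was part of $Y(w')$. By (I1), $w'$ was fed by only one branch, and by (I4) it had no red supply. The tail of that branch has no movable inflow left, so the pushes kill the whole path to $w'$. The same argument applies again if $w'$ pushes in turn.

*(I5).* In a merge, the relays of the smaller cluster have $Y$ at most $\lambda$ times their old cap. Their cluster size at least doubles, so they all satisfy the new cap. The larger cluster keeps its levels. Its only possible new checkpoint is its former root, which has $Y\le4$. □

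**LEMMA 2.** *Whenever step (c) is reached, a direction $\eta$ exists, and $0<a,b<\infty$.*

PROOF. Let a root be fed by $n$ branches and have $t$ held checkpoints in its cluster. We first show that $t\le n/10$.

At least $t/2$ of these checkpoints have levels of the same parity. Arrange them as a forest, in which the parent of a member is the next member downstream. At least $t/4$ members have at most one child.

A child lies at least two levels below its parent, so the path between them has reliability less than $1/\lambda$. All members have the same value of $Y$, which is at least $H$. Hence a member with at most one child receives at least $H(1-1/\lambda)=400$ from branches that pass through no child. By (I3) there are at least $40$ such branches. These sets of branches are disjoint, so $40t/4\le n$.

Now let $E$ be the total number of branches. There are at most $E/2$ conservation equations. We count the held nodes cluster by cluster.

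- A fork with $n\ge2$ accounts for at most $1+\lfloor n/10\rfloor\le n/2$.
- A gateway with $n\ge1$ accounts for fewer than $n/2$. Such a gateway exists, because the branches of the topologically last fork feed gateways.
- A root with $n=0$ accounts for none.
- A fork with $n=1$ accounts for one if it is held, and for none otherwise. If it is held, its open outgoing branch feeds an unheld fork with $n=1$. These forks are distinct, so the average over this case is at most $1/2$.

Thus there are fewer than $E$ homogeneous equations in $E$ unknowns, and $\eta$ exists. Since (a) and (b) do not apply, every tight inequality belongs to a held node, so $a,b>0$. They are finite because branch values lie in $[0,10]$. □

**THEOREM 2.** *$\mathtt{Thin}$ stops after polynomially many iterations, and $\mathbb E[x^*]=x$. With probability at least $1-N^{-4}$, every node satisfies $L_{x^*}(u)\le L_x(u)+90H\ell$.*

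PROOF. At most $N^2$ links die, and every detachment in (b) kills one. Step (a) adds $2$ to $\sum_ef_e\le N^2$. Branches close only when a link dies, so there are at most $N$ openings between deaths. Every move kills a link, enables (a) or (b), or brings a checkpoint to its cap. That checkpoint stays at its cap until the next death or detachment. Hence there are $O(N^4)$ iterations.

The routing is a bounded martingale, which gives $\mathbb E[x^*]=x$.

Let $u$ be a sensor and put $G=6H$. Its load $A+Y$ is a martingale, $A$ never decreases, and $0\le Y\le G$ by (1). The load changes only in moves, and by at most $G$ each time.

Let $\tau_0=0$. For $i\ge1$, let $\tau_i$ be the first time the load exceeds $L_x(u)+3iG$. At time $\tau_i$ the load is at most $L_x(u)+(3i+1)G$. From then on, the load minus the value of $A$ at $\tau_i$ is a nonnegative martingale that starts at no more than $G$. It must reach $2G$ for $\tau_{i+1}$ to occur, which has probability at most $1/2$. So $\tau_{5\ell}$ occurs with probability at most $N^{-5}$.

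The load of a gateway is constant until it is first fed by at most two branches. From then on $Y\le20$, since the gateway is held whenever it is fed by more. The same argument applies from that time. A union bound finishes the proof. □

Each iteration applies an affine update whose rational coefficients have polynomial size, so bit lengths remain polynomial.

## 4. ALGORITHM FOR CONSTRUCTING THE FOREST

Put $\Lambda=1+90H\ell=O(\log^2N)$. In Sections 4.1 and 4.2 we fix a run of $\mathtt{Thin}$ in which all final sensor loads are at most $\Lambda$. Write $L=L_{x^*}$ and keep only the support of $x^*$. For $e$ leaving $v$, let $\sigma_e=x^*_e/L(v)$. For a path $P$, let $\sigma(P)=\prod_{e\in P}\sigma_e$.

### 4.1 Structure of the thinned routing

At any time, a link with $f_e>0$ has a type, given by the latest operation that increased $f_e$:

- a *push link* if that operation was a push;
- an *exit link* if it was the last link of a detachment;
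- a *transit link* if it was another link of a detachment.

A *relay link* is a link that has been the only live outgoing link of its tail during some cleanup. Each node has at most one, and all its pushes use it. No later detachment ends on it.

**LEMMA 3.** *The following hold between iterations.*

*(a) At most one transit link enters a node $v$. If one does, then $s(v)=0$, no other live link enters $v$, and no push link leaves $v$.*

*(b) Call a path red if it consists of an exit link followed by zero or more relay links and has reliability above $1/2$. At most one red path ends at a given fork, and none does if the fork has no red supply.*

PROOF. (a) When a detachment enters $v$ by a transit link, that link is the only live link into $v$, by (I2). Dead links stay dead, so only one link into $v$ can ever have this property.

The detachment leaves $v$ without supply. As long as the link keeps its type, no further fixed flow enters or leaves $v$. So the link by which the detachment left $v$ is still a transit or exit link. No other link out of $v$ was ever pushed on, since it would then have been the only live one.

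(b) The inner nodes of a red path are not forks, so they hold no supply. The data last fixed on the exit link is red along the whole path, so it has been pushed to the final fork and is still there. Now apply (I4) and the uniqueness of relay links. □

The *backward walk* from $u$ is defined by the final routing. At a node $v$ it halts with probability $d_v/L(v)$, and it crosses an incoming link $e$ backwards with probability $p_ex^*_e/L(v)$.

Its first *leg* $W$ ends when it halts or crosses an exit link, with one exception. If $u$ is the tail of an exit link, we choose in advance a detachment whose last link leaves $u$. Exit links crossed while the walk is still retracing that detachment do not end the leg.

A leg is *hot* if it ends by crossing an exit link and $r(W)>1/2$.

**LEMMA 4.** *The leg from any node has at most $N^4$ possible outcomes. From the tail of an exit link, it is hot with probability at most $1-1/\Lambda$.*

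PROOF. By Lemma 3(a), a path without exit links consists of push links followed by transit links. Each node has at most one outgoing push link and at most one incoming transit link. So at most $N^2$ such paths end at a given node. There are at most $N$ choices for the retraced part of the leg, and at most $N$ for its last step. This gives $N^4$.

For the second claim, consider the moment just before the chosen detachment. Below, supplies, forks, liveness and types refer to this moment. The detachment takes amounts $a_j,\dots,a_k$ from $z_j,\dots,z_k=u$, where $a_j>0$ and $\sum_ia_i\ge2$.

Let $R$ be its path from $z_j$ to $u$. If $z_j$ has red supply, extend $R$ backwards by the red path that brought it. By (I4), the links of this extension died as the red data came to rest. So the extension consists of an exit link followed by push links, and no live link enters any of its nodes after the first.

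*Step 1: if the walk leaves $R$ before reaching its first node, the leg is not hot.* Suppose it leaves at $v$ by a link $e'$ outside $R$. This link is dead, by (I2) or by the preceding paragraph. It is not a transit link by Lemma 3(a), because $v$ has another live incoming link, an outgoing push link, or positive supply.

The tail of a dead push link has no live incoming link and no incoming transit link. So the walk follows dead push links until it halts or crosses a dead exit link. The types of dead links are final.

If the leg were hot, these links and the part of $R$ from $v$ to the first fork at or after $v$ would form a red path. It would end at some $z_i$ with $i>j$, which has no red supply by (I4), or it would be a second red path ending at $z_j$. Both contradict Lemma 3(b).

In particular, the leg is never hot if $r(R)\le1/2$. Assume from now on that $r(R)>1/2$.

*Step 2: the probability of retracing $R$.* For a node $v$ of $R$ other than the first, let $q(v)$ be $d_v$ plus its final inflow on links outside $R$. The walk retraces all of $R$ with probability
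$$\prod_v\Bigl(1-\frac{q(v)}{L(v)}\Bigr)\le\exp\Bigl(-\sum_vq(v)/\Lambda\Bigr).$$

The first link of $R$ has never been pushed on. So any supply that travelled along $R$ from its first node has crossed the last link of a detachment on $R$, and is red. All non-red supply at later nodes was therefore generated at, or entered $R$ at, a node other than the first. It follows that $\sum_vq(v)\ge\sum_{i>j}a_i$.

If $R$ was extended, the same argument gives $\sum_vq(v)\ge\sum_{i\ge j}a_i$. The leg is then hot with probability at most $e^{-2/\Lambda}$.

*Step 3: the case in which $z_j$ has no red supply.* For a push link $e$ with tail $v$, write $f_e=\sigma'_eA(v)$. Expand
$$A(z_j)=d_{z_j}+\sum_{e\text{ into }z_j}p_ef_e$$
by substituting this identity repeatedly for push links. By Lemma 3(a), no transit link is met. So $A(z_j)$ is a sum of terms, one for each path of push links into $z_j$ that begins with generated data or is preceded by an exit link. In the latter case the reliability, including the exit link, is at most $1/2$ by Lemma 3(b).

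The tail of a push link has no supply, and only that link out of it can gain fixed flow later. Hence $\sigma_e\ge\sigma'_e$. Also $x^*\ge f$. So the walk from $z_j$ realizes each term with probability at least its value divided by $\Lambda$.

These events are disjoint. None of them gives a hot leg, because push links never become exit links. Their total probability is at least $A(z_j)/\Lambda\ge a_j/\Lambda$. With Step 2, the leg is again hot with probability at most $e^{-2/\Lambda}$.

Finally, $e^{-2/\Lambda}\le1-1/\Lambda$ because $\Lambda\ge2$. □

For $\alpha\ge0$ define
$$\Phi_u(\alpha)=\mathbb E\prod_e\sigma_e^{-\alpha\,r(e,u)}.$$
The product is over the links of the entire backward walk from $u$, and $r(e,u)$ is the reliability of the walk from the tail of $e$ to $u$. The function $\Phi_u$ is continuous and nondecreasing, with $\Phi_u(0)=1$. Conditioning on the first step gives
$$L(u)\Phi_u(\alpha)=d_u+\sum_{e=(v,u)}p_ex^*_e\,\sigma_e^{-p_e\alpha}\,\Phi_v(p_e\alpha).\tag{2}$$

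**LEMMA 5.** *Let $M=N^5$, $0<\varepsilon\le1$ and $\alpha_0=\varepsilon/(20\Lambda\ln M)$. Then every node satisfies $L(u)\Phi_u(\alpha_0)\le(1+\varepsilon)\max\{L(u),1\}$.*

PROOF. Let $\alpha\le\alpha_0$. Multiplying the step probabilities shows that an outcome $W$ of the leg from $u$ has probability $\pi_W\le\sigma(W)N/L(u)$. By concavity and Lemma 4,
$$\mathbb E\,\sigma(W)^{-\alpha}\le\Bigl(\frac N{L(u)}\Bigr)^{\alpha}\sum_W\pi_W^{1-\alpha}\le\Bigl(\frac M{L(u)}\Bigr)^{\alpha}.\tag{3}$$

Let $\Phi(\alpha)$ be the maximum of $\Phi_z(\alpha)$ over tails $z$ of exit links, or $1$ if there are none. After its first leg, the walk has halted or starts afresh from such a tail. Hence
$$\Phi_u(\alpha)\le\mathbb E\bigl[\sigma(W)^{-\alpha}\,\Phi(\alpha r(W))\bigr],$$
where the last factor is replaced by $1$ if the walk has halted. This factor is always at most $\Phi(\alpha)$, and it is at most $\Phi(\alpha/2)$ unless the leg is hot.

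Tails of exit links have load at least $2$. So (3) and Lemma 4 give
$$\Phi(\alpha)\le(M^\alpha-1)\Phi(\alpha)+\Bigl(1-\frac1\Lambda\Bigr)\Phi(\alpha)+\frac1\Lambda\Phi(\alpha/2).$$
Put $\beta=2\Lambda\alpha\ln M\le\varepsilon/10$. Then $\Lambda(M^\alpha-1)\le\beta$, and therefore
$$\Phi(\alpha)\le\frac{\Phi(\alpha/2)}{1-\beta}\le e^{2\beta}\Phi(\alpha/2).$$
Repeated halving yields $\Phi(\alpha_0)\le e^{4\varepsilon/10}$. For an arbitrary node, (3) now gives
$$L(u)\Phi_u(\alpha_0)\le L(u)^{1-\alpha_0}M^{\alpha_0}\Phi(\alpha_0)\le e^{\varepsilon/2}\max\{L(u),1\}.$$
Since $e^{\varepsilon/2}\le1+\varepsilon$, the lemma follows. □

### 4.2 Independent choice of parents

Let each sensor choose the outgoing link $e$ with probability $\sigma_e$, independently. The result is a forest $F$. The choice of a sensor is independent of its load, so induction in topological order gives $\mathbb E[x^F]=x^*$.

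**LEMMA 6.** *For each node $u$, with probability at least $1-N^{-5}$,*
$$L_F(u)\le L(u)+O\Bigl(\sqrt{L(u)\log^6N}+\log^6N\Bigr).$$

PROOF. For $t\ge0$ define, in topological order,
$$g_u(t)=td_u+\sum_{e=(v,u)}\ln\Bigl(1+\sigma_e\bigl(\exp g_v(p_et)-1\bigr)\Bigr).$$
We claim that $\mathbb E\exp(tL_F(u))\le\exp g_u(t)$.

Let $\omega(v)$ be $t$ times the reliability of the path from $v$ to $u$ in $F$, or $0$ if there is none. Then $tL_F(u)=\sum_vd_v\omega(v)$. Start with the set $S$ consisting of $u$ and all topologically later nodes. Add the other nodes in reverse order, revealing their choices, and consider
$$\exp\Bigl(\sum_{w\in S}d_w\omega(w)\Bigr)\prod_{\substack{e=(v,w)\\v\notin S,\ w\in S}}(1+\kappa_e),\qquad\kappa_e=\sigma_e\bigl(\exp g_v(p_e\omega(w))-1\bigr).$$
This starts at $\exp g_u(t)$ and ends at $\exp(tL_F(u))$. Adding $v$ replaces the product $\prod(1+\kappa_e)$ over its outgoing links by $\exp g_v(\omega(v))$. The latter has expectation $1+\sum\kappa_e$, which is no larger. This proves the claim.

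Fix $\varepsilon\in(0,1]$ and let $\theta=\alpha_0/(2\Lambda)$. We show by induction in topological order that
$$g_u(r\theta)\le r\theta\,L(u)\,\Phi_u(r\alpha_0)\qquad\text{for all }r\in[0,1].\tag{4}$$
We use the inequality
$$\ln\bigl(1+\sigma(e^\gamma-1)\bigr)\le\gamma\,\sigma^{1-\gamma}\qquad(\gamma\ge0,\ 0<\sigma\le1).$$
It holds because, by convexity of the exponential, the derivative of the left side at $\gamma'\le\gamma$ is at most $\sigma e^{(1-\sigma)\gamma'}\le\sigma^{1-\gamma}$.

For a link $e=(v,u)$, take $\gamma=g_v(p_er\theta)$. By the induction hypothesis and Lemma 5, $\gamma\le2\Lambda p_er\theta=p_er\alpha_0$. So the term of $e$ in $g_u(r\theta)$ is at most
$$r\theta\,p_ex^*_e\,\sigma_e^{-p_er\alpha_0}\,\Phi_v(p_er\alpha_0).$$
Summing over $e$ and using (2) proves (4).

By (4), Lemma 5 and Markov's inequality, with probability at least $1-N^{-5}$,
$$L_F(u)\le(1+\varepsilon)\max\{L(u),1\}+\frac{5\ln N}{\theta}.$$
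The last term is $O(\Lambda^2\log^2N/\varepsilon)=O(\log^6N/\varepsilon)$. The algorithm does not depend on $\varepsilon$, so we may take $\varepsilon=\min\{1,\sqrt{\log^6N/L(u)}\}$. □

### 4.3 Approximation algorithm

The two phases preserve throughput in expectation. We now obtain it in a single forest that also has small loads. Let $c$ be any linear objective, such as throughput, and keep the scaling $B=1$.

**Algorithm 2** $\mathtt{Lossy\_Forest}$

1. Among routings on the support of $x$, find $x'$ maximizing $c\cdot x'$ subject to $L_{x'}(u)\le L_x(u)+1$ at every node.
2. Apply $\mathtt{Thin}$ to $x'$, with $B=2$, and choose parents independently to get $F$.
3. Repeat step 2 until $c\cdot x^F\ge c\cdot x$ and (5) below holds.

**THEOREM 3.** *Let $x$ be a loop-free routing with sensor loads at most $B$, and let $\Delta=B\log^6N$. For any linear objective $c$, algorithm $\mathtt{Lossy\_Forest}$ finds in expected polynomial time a forest $F$ with $c\cdot x^F\ge c\cdot x$ and*
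$$L_F(u)\le L_x(u)+O\bigl(\sqrt{L_x(u)\Delta}+\Delta\bigr)\quad\text{for every node }u.\tag{5}$$
*In particular, it finds a forest with throughput at least $D(x)$ and sensor loads $O(\Delta)$. Moreover, $x$ is a convex combination of forest routings that satisfy (5).*

PROOF. By Theorem 2 and Lemma 6, a trial satisfies (5), with a suitable absolute constant, with probability at least $1-2N^{-4}$.

Linear programming duality gives multipliers $t_u\ge0$, positive only where $L_{x'}(u)=L_x(u)+1$, such that $x'$ maximizes
$$c\cdot z-\sum_ut_uL_z(u)$$
over all routings $z$ on the support of $x$. Since $\mathbb E[x^F]=x'$, every possible outcome $x^F$ is also a maximizer. Comparing it with $x$ gives
$$c\cdot x^F-c\cdot x\ \ge\ Z:=\sum_ut_u\bigl(L_F(u)-L_x(u)\bigr).$$

Put $T=\sum_ut_u$. If $T=0$, then $Z=0$. Otherwise $\mathbb E Z=T$ and $Z\le NT$, so $\Pr[Z\ge0]\ge1/N$. A trial therefore succeeds with probability at least $1/N-2N^{-4}\ge1/(2N)$.

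Since this holds for every $c$, no hyperplane separates $x$ from the finitely many forest routings satisfying (5). So $x$ lies in their convex hull. □

## 5. PERFORMANCE GUARANTEE FOR THE SERVICE COST

Given a throughput target $D_0$ and a bound $B$, let $\mathrm{OPT}$ be the least service cost of a routing with throughput at least $D_0$ and sensor loads at most $B$. We assume that such a routing exists. It may be multipath, so $\mathrm{OPT}$ is also a lower bound for forests that meet these requirements.

A lossy cycle can be used to discard data. In networks with cycles we therefore allow *throttling*, both in the optimum and in our solution: each sensor may generate any amount up to $d_v$.

**THEOREM 4.** *Suppose that $Q\ge\Delta=B\log^6N$, and that the network is acyclic or throttling is allowed. In expected polynomial time one can find a forest with throughput at least $D_0$, sensor loads $O(\Delta)$, and service cost at most*
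$$\Bigl(1+O\bigl(\rho\sqrt{\Delta/Q}\bigr)\Bigr)\mathrm{OPT}.$$

PROOF. By linear programming, find an optimal routing $x$ that minimizes $\sum_ex_e$ among all optimal routings. We claim that $x$ is loop-free.

Suppose its support has a cycle. Subtract a small flow that goes once around it from a node $v$. If the cycle is lossless, conservation is preserved. Otherwise $v$ is left with an excess. In that case some sensor that generates data reaches $v$ in the support, since something must make up for the losses on the cycle. Throttle that sensor slightly and reduce the flow on its path to $v$, which removes the excess.

In both cases gateway loads are unchanged and no load increases. This contradicts the minimality of $\sum_ex_e$.

Apply Theorem 3 with the throughput as objective. With $\varepsilon=\sqrt{\Delta/Q}\le1$, each gateway gains at most $O(\varepsilon)(L_x(g)+Q)$. Hence
$$C(x^F)-C(x)\le O(\varepsilon)\,c_p\bigl(D(x)+KQ\bigr).$$
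Finally, $c_pKQ=\rho KC_f\le\rho C(x)$, and
$$c_pD(x)\le c_pKQ+C(x)-KC_f\le\rho C(x).\qquad\square$$

The problem of [1] is the case in which $D_0$ is the maximum possible throughput. No sensor is then throttled. If an optimal forest has sensor loads at most $B$ and $\rho^2B\log^6N=o(Q)$, Theorem 4 gives maximum throughput at $1+o(1)$ times the minimum cost, for arbitrary link reliabilities.

## 6. CONCLUSION

In a lossy network, a routing forest can match the throughput of any loop-free multipath routing while raising the maximum sensor load by only a polylogarithmic factor. With sufficiently large quotas it nearly matches the service cost as well. The constants in the analysis are large, and the algorithm has not been evaluated experimentally.

Two questions remain open. The worst-case overload factor lies between $\Omega(\log N)$ and $O(\log^6N)$, and we have not determined it. When all reliabilities are at most $p<1$, we also do not know whether the order $1/(1-p)$ suggested by Theorem 1 can be attained.

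## 7. REFERENCES

[1] X. Xu, W. Liang, X. Jia, and W. Xu. Maximizing network throughput with minimal remote data transfer cost in unreliable wireless sensor networks. *Proc. of MobiHoc*, ACM, 2013.

[2] X. Xu, W. Liang, and Z. Xu. Remote monitoring cost minimization for an unreliable sensor network with guaranteed network throughput. *Information Processing in Agriculture*, Vol. 1, pp. 83–94, 2014.

[3] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, Vol. 54, 2007.

[4] J. Chen, R. Rajaraman, and R. Sundaram. Meet and merge: approximation algorithms for confluent flows. *Proc. of STOC*, ACM, 2003.

[5] F. B. Shepherd, A. Vetta, and G. Wilfong. Polylogarithmic approximations for the capacitated single-sink confluent flow problem. *Proc. of FOCS*, IEEE, 2015.

[6] M. J. Golin, H. Khodabande, and B. Qin. Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. *Proc. of ISAAC*, 2017.

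[7] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, Vol. 62, 1993.

[8] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, Vol. 3, 1981.

[9] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan. A unified approach to scheduling on unrelated parallel machines. *J. ACM*, Vol. 56, 2009.

[10] A. Linhares and C. Swamy. Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems. *Mathematical Programming*, Vol. 172, 2018.

[11] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[12] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. Preprint, 2025.
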